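\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\title{Weight Decay under Pure Label Noise:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cornacchia, H\k{a}z{\l}a, Nachum and Yehudayoff proved that SGD with Gaussian
inputs and random labels drives the weights of a neuron almost to zero. We give
a short proof of this theorem, for the same losses and with the same bounds on
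the time and on the norm. Convexity of the loss lets us replace the current norm
by the target norm in every single step. The norm is then bounded by a random
walk with i.i.d.\ increments, and Chebyshev's inequality finishes the proof. No
martingale, stopping time or exponential moment is needed, and one argument
covers both the hinge loss and the cross entropy.
\end{abstract}

\section{Introduction}

A small gradient step on a misclassified sample shrinks the weights of a ReLU
network. When the labels are random, such samples never run out, so the weights
should keep shrinking. \citet{CHNY} made this precise for a single neuron with
Gaussian inputs. Their Theorem~2, which we take as their main theorem, says that
with high probability SGD with learning rate $h$ brings the norm down to order
$dh$ for the hinge loss, and to order $d\sqrt h$ for the cross entropy.

It is easy to see that the norm decreases on average. The obstacle to a high
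probability statement is that each step depends on the current weights, and
hence on all earlier steps.

\emph{Does the proof have to deal with this dependence?}
It does not. A larger norm only strengthens the pull towards the origin, and
this is true for each sample, before any averaging. We may therefore evaluate
every step as if the norm had already reached its target value $r$. The strength
of the pull at that radius is measured by the following quantity.

\begin{definition}
The gap of a convex loss $L$ at radius $r>0$ is $\Delta(r)=L'(r)-L'(-r)$.
\end{definition}

\subsection*{Our Contribution}

In Section~\ref{sec:noise} we prove the main theorem of \cite{CHNY} in full
(Theorem~\ref{thm:main}). The proof consists of one deterministic inequality,
the mean and variance of one random variable, and Chebyshev's inequality for an
i.i.d.\ sum. The two cases of the theorem are two ways of satisfying the single
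condition $r\Delta(r)\ge 5dhM^2$, where $M=\sup L'$. All constants are explicit.
A remark extends the theorem to a neuron with a bias, which \cite{CHNY} treats
only in expectation and only for the hinge loss.

Two other theorems of \cite{CHNY} rely on outside results, and we give them
direct proofs as well. These are the decrease of norms on a misclassified sample
(Theorem~\ref{thm:norm}) and the effect of the learning rate on a hidden layer
(Theorem~\ref{thm:rate}). The three proofs are independent of each other. We do
not revisit Theorem~3 of \cite{CHNY}, whose proof is already short and
self-contained.

\section{Related work}

The closest work is the original proof in the appendix of \cite{CHNY}, and we
know of no later one. It bounds the change of the norm by two sums. The first is
controlled by a chi-squared tail bound \cite{Johnstone}. The second has dependent
terms, which are shown to be conditionally sub-Gaussian so that Shamir's variant
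of Azuma's inequality \cite{Shamir} applies. From that proof we keep the picture
of a biased walk, the passage from squared norms to norms, and the use of
symmetry and of the gap to bound the drift. Our change is to freeze the radius
sample by sample. This makes the terms independent, and both concentration
theorems drop out.

Another route is to check the hypotheses of a general drift theorem, such as
those of \citet{Hajek} and \citet{Kotzing}. These rest on exponential moment
bounds for dependent increments. \citet{LWY} develop Hajek's method for SGD on
sharp objectives, a setting close to the hinge case here. \citet{BPV} use drift
functions to bound expected stopping times of SGD on Gaussian data with the
hinge and logistic losses. Comparison with an i.i.d.\ walk is itself a classical
device. The point here is that convexity supplies such a walk directly, so no
drift theorem has to be proved or quoted.

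For Theorem~\ref{thm:norm}, the proof in \cite{CHNY} invokes the balancedness
theorems of \citet{DHL}. We use Euler's identity instead. That identity is well
known for homogeneous networks (see Lemma~2.1 of \citet{LPRS}), and we claim no
novelty for it.

\section{Preliminaries}

We use the model of \cite{CHNY}. A network $N$ suffers loss $L(-yN(x))$ on a
sample $(x,y)\in\RR^d\times\{\pm1\}$. The function $L$ is a \emph{0-1 surrogate}:
it is non-decreasing, convex and piecewise differentiable, with $L'(0^+)>0$. At a
kink, $L'$ denotes a fixed value between the one-sided derivatives. Thus $L'$ is
non-negative and non-decreasing, and so is $\Delta$. A step of SGD subtracts from
the weights $h$ times the gradient of the loss on one sample.

Training under \emph{pure label noise} over a distribution $\mathcal D$ means
that the samples $(x_t,y_t)$, $t\ge0$, are i.i.d., with $x_t\sim\mathcal D$ and
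with $y_t$ a uniform sign independent of $x_t$. A \emph{single neuron} is the map
$N(x)=V\cdot x$.

A \emph{homogeneous network} is a map
\[
N(x)=W_\ell\,\sigma(\cdots\sigma(W_1\tilde x)\cdots),\qquad \tilde x=(x,1).
\]
Each neuron may have its own activation, subject to $\sigma(a)=\sigma'(a)a$,
where $\sigma'$ is the derivative used by backpropagation. To allow missing and
shared weights as in \cite{DHL}, each $W_j$ is a linear function of its own
vector $\theta_j$ of free parameters. The norm of layer $j$ is $\|\theta_j\|$,
which is the Frobenius norm of $W_j$ when no weights are shared.

\section{Misclassification Shrinks Every Layer}

\begin{theorem}[Theorem 1 of \cite{CHNY}]\label{thm:norm}
Let $N$ be a homogeneous network and let $yN(x)<0$. For all small enough $h>0$, a
step of SGD on $(x,y)$ with a 0-1 surrogate loss strictly decreases the norm of
every layer.
\end{theorem}

\begin{proof}
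Let $D_j$ be the diagonal matrix of the values of $\sigma'$ in layer $j$ on input
$x$. By homogeneity, $N(x)=W_\ell D_{\ell-1}\cdots D_1W_1\tilde x$. By the chain
rule, $\nabla_{\theta_j}N(x)$ is the gradient of this product with the diagonal
matrices held fixed. The product is then linear in $\theta_j$, so
$\theta_j\cdot\nabla_{\theta_j}N(x)=N(x)$. Put $u=-yN(x)>0$. The gradient $g_j$
of the loss with respect to $\theta_j$ satisfies $\theta_j\cdot g_j=uL'(u)>0$.
Hence, for small $h$,
\[
\|\theta_j-hg_j\|^2=\|\theta_j\|^2-2huL'(u)+h^2\|g_j\|^2<\|\theta_j\|^2 .\qedhere
\]
\end{proof}

\section{Pure Label Noise Leads to an I.I.D.\ Walk}\label{sec:noise}

We now turn to the main theorem. The statement is that of \cite{CHNY}, with
numbers in place of the $O(\cdot)$ notation and with an explicit failure
probability.

\begin{theorem}[Theorem 2 of \cite{CHNY}]\label{thm:main}
Let $L$ be a 0-1 surrogate loss with $\sup L'=M<\infty$. Suppose that either
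\[
\text{(a)}\quad L'(0^+)-L'(0^-)=m>0\qquad\text{or}\qquad
\text{(b)}\quad L''(0)=m>0 .
\]
Train a single neuron under pure label noise over $\mathcal N(0,I_d)$, starting
from any $V^{(0)}\neq0$. Let $K=\max\{M^2/m,1\}$ and set, respectively,
\[
\text{(a)}\quad r=5Kdh,\quad T=\Big\lceil\frac{20\|V^{(0)}\|}{mh}\Big\rceil;
\qquad\quad
\text{(b)}\quad r=5Kd\sqrt h,\quad
T=\Big\lceil\frac{4\|V^{(0)}\|}{mdh^{3/2}}\Big\rceil .
\]
Then, for all small enough $h$,
\[
\Pr\big(\|V^{(t)}\|\le r\text{ for some }t\le T\big)\ \ge\
1-\frac{8r}{d\,\|V^{(0)}\|}.
\]
In particular, this probability tends to $1$ as $h\to0$.
\end{theorem}

If $V^{(0)}=0$, the norm is below $r$ from the start.

\begin{proof}
Write $R_t=\|V^{(t)}\|$ and $\Delta=\Delta(r)$. In case (a) we have
$\Delta\ge m$. In case (b) we have $\Delta=(2m+o(1))r\ge mr$ for small $h$. Since
$mK\ge M^2$ and $K\ge1$, in both cases
\begin{equation}\label{eq:param}
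r\Delta\ge 5dhM^2\qquad\text{and}\qquad hT\Delta\ge 20R_0 .
\end{equation}
From here on the two cases are the same.

\paragraph{Freezing the radius.}
The vectors $z_t=-y_tx_t$ are i.i.d.\ $\mathcal N(0,I_d)$. Let
$\xi_t=z_t\cdot V^{(t)}/R_t$ (if $R_t=0$, take the first coordinate of $z_t$).
The update is $V^{(t+1)}=V^{(t)}-hL'(R_t\xi_t)z_t$. Define
\[
X_t=\xi_tL'(r\xi_t)-\frac{\Delta}{10d}\|z_t\|^2 .
\]
By rotation invariance, the law of $(\xi_t,\|z_t\|)$ given the past does not
depend on the past. So the $X_t$ are i.i.d., and $\xi_t\sim\mathcal N(0,1)$.

Since $L'$ is non-decreasing, $\xi L'(R\xi)\ge\xi L'(r\xi)$ whenever $R\ge r$,
for either sign of $\xi$. Also, $b-a\le(b^2-a^2)/(2a)$ for $a>0$, and
$hM^2/(2r)\le\Delta/(10d)$ by \eqref{eq:param}. So whenever $R_t>r$,
\begin{equation}\label{eq:step}
R_{t+1}-R_t\ \le\ \frac{R_{t+1}^2-R_t^2}{2R_t}
\ =\ -h\,\xi_tL'(R_t\xi_t)+\frac{h^2L'(R_t\xi_t)^2}{2R_t}\|z_t\|^2
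\ \le\ -hX_t .
\end{equation}

\paragraph{Mean and variance.}
Pairing $\xi_t$ with $-\xi_t$ gives
\[
\EE\big[\xi_tL'(r\xi_t)\big]=\EE\big[\xi_t\,\Delta(r\xi_t)\,\one_{\xi_t>0}\big]
\ \ge\ \Delta\cdot\EE\big[\xi_t\one_{\xi_t\ge1}\big]
=\frac{\Delta}{\sqrt{2\pi e}}\ \ge\ \frac\Delta5 .
\]
The variable $\|z_t\|^2$ has mean $d$ and variance $2d$. Hence
$\EE X_t\ge\Delta/10$. Since $\Delta\le M$, the two terms of $X_t$ have standard
deviations at most $M$ and $\sqrt2M/10$, so $\Var X_t\le2M^2$.

\paragraph{Chebyshev's inequality.}
Suppose that $R_t>r$ for all $t\le T$. Summing \eqref{eq:step} and using
\eqref{eq:param} gives $\sum_{t<T}X_t\le R_0/h\le T\Delta/20$. But this sum has
mean at least $T\Delta/10$ and variance at most $2M^2T$. By Chebyshev's
inequality and \eqref{eq:param}, the event has probability at most
\[
\frac{2M^2T}{(T\Delta/20)^2}=\frac{800M^2}{T\Delta^2}
\ \le\ \frac{40hM^2}{R_0\Delta}\ \le\ \frac{8r}{dR_0}.\qedhere
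\]
\end{proof}

As in the proof in \cite{CHNY}, the conclusion concerns the first time the norm
falls to $r$. The norm cannot be required to stay there forever, since Gaussian
steps are unbounded. The next two remarks go beyond the statement of the theorem.

\begin{rem}[Exponential tails]
The proof in \cite{CHNY} yields a failure probability of
$\exp(-\Omega(T^{0.2}))$. Chernoff's method on our i.i.d.\ sum does better. We
have $|X_t|\le Y:=M(\|z_t\|+\|z_t\|^2/10)$, and $C:=\EE[Y^2e^{Y/M}]\ge M^2$ is
finite and independent of $h$. Take $\lambda=\Delta/(40C)\le1/M$. From
$e^u\le1+u+u^2e^{|u|}$ we get
$\EE e^{-\lambda X_t}\le\exp(-\lambda\Delta/10+C\lambda^2)$, and so
\[
\Pr\Big(\sum_{t<T}X_t\le T\Delta/20\Big)\le\exp\big(-T\Delta^2/(1600C)\big).
\]
This is $\exp(-\Omega(T))$ in case (a) and $\exp(-\Omega(T^{1/3}))$ in case (b).
\end{rem}

\begin{rem}[A neuron with a bias]
Theorem~\ref{thm:main} also holds for $N(x)=V\cdot(x,1)$, with $d$ replaced by
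$d+1$ and the constants $5,10,20$ replaced by $13,26,52$ in $r$, $T$, $X_t$ and
\eqref{eq:param}. Now $z_t=-y_t(x_t,1)$, and \eqref{eq:step} is unchanged. Given
the past, $\xi_t=-y_t(aG+b)$ with $G\sim\mathcal N(0,1)$ and $a^2+b^2=1$. This
variable is symmetric with second moment $1$. Since $|a|+|b|\ge1$, it is at least
$1$ with probability at least $\frac12\Pr(G\ge1)>\frac1{13}$. So, given the past,
$X_t$ has mean at least $\Delta/26$ and variance at most $2M^2$. The $X_t$ need
not be independent, but the differences $X_t-\EE[X_t\mid\text{past}]$ are
uncorrelated. If $R_t>r$ for all $t\le T$, the sum of the first $T$ differences
is at most $-T\Delta/52$. By Chebyshev's inequality this has probability at most
$8r/((d+1)R_0)$.
\end{rem}

Finally, we consider a hidden layer. The proof of item~2 below in \cite{CHNY}
uses Hoeffding's inequality, an anti-concentration theorem and an analysis of a
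periodic orbit. Our proof, in the appendix, traps one scalar in an interval and
needs only the law of large numbers. It also relaxes the original assumption
$h\le1/k$ to $h\to0$.

\begin{theorem}[Theorem 4 of \cite{CHNY}]\label{thm:rate}
Let $N(x)=V\cdot\ReLU(Wx)$, where $V$ is fixed and has $k$ entries $1$ and $k$
entries $-1$. Initialize $W\in\RR^{2k\times d}$ with i.i.d.\ $U[-1,1]$ entries,
and train it with the loss $L(u)=\max\{u,0\}$ under pure label noise over
$U\{e_1,\dots,e_d\}$. For fixed $d$, the following holds for all $j$ with
probability tending to $1$ as $k\to\infty$.
\begin{enumerate}
\item If $h\ge1$, then $\ReLU(We_j)=0$ from some time on.
\item If $h=h(k)\to0$, in particular if $h\le1/k$, then at all times at most
$k+o(k)$ of the $2k$ coordinates of $\ReLU(We_j)$ vanish.
\end{enumerate}
\end{theorem}

\section{Conclusion}

The decay of a neuron under pure label noise follows from two facts. Convexity
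makes the target radius the worst case for every sample, and rotation invariance
makes the steps at that radius i.i.d. With a hidden layer, the pull towards the
origin depends on more than the norm. Is there a quantity that can be frozen in
that setting, and that explains the decay observed experimentally in \cite{CHNY}
for Gaussian inputs?

\appendix

\section{Proof of Theorem~\ref{thm:rate}}

A step on input $e_j$ reads and changes only column $j$ of $W$. Since $d$ is
fixed, it suffices to treat one column. Let $a_1,\dots,a_{2k}$ be its initial
entries, let $A$ be the set of indices whose entries are currently positive, and
write $N=N(e_j)$. Entries outside $A$ never change again. As in \cite{CHNY}, an
update occurs when $yN<0$, and it subtracts $hV_i\sign N$ from entry $i$ for each
$i\in A$. So there is a scalar $s$, which starts at $0$ and changes by $h\sign N$
at each update, such that entry $i\in A$ equals $a_i-V_is$. Therefore
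\begin{equation}\label{eq:out}
N=\sum_{i\in A}V_ia_i-s|A| .
\end{equation}

\paragraph{Large learning rate.}
This case is the argument of \cite{CHNY}. While $N\neq0$, each step is an update
with probability $1/(2d)$, so almost surely another update occurs. At the start,
almost surely $A=\emptyset$ or $N\neq0$, and by symmetry we may assume $N>0$. The
first update sets $s=h\ge1$, which removes from $A$ every $i$ with $V_i=1$. After
that, $N<0$ as long as $A\neq\emptyset$. Two more updates set $s=-h$ and empty
$A$.

\paragraph{Small learning rate.}
Fix $0<\eps<1/8$ and take $k$ large enough that $h\le\eps/2$. Let
$B=\{i:a_i>\eps\}$ and $S=\{i:0<a_i\le\eps\}$. By the law of large numbers, with
probability tending to $1$,
\[
|B|\ge(1-2\eps)k,\qquad |S|\le2\eps k,\qquad
\Big|\sum_{i\in B}V_ia_i\Big|\le\eps^2k .
\]
On this event we show by induction that $|s|\le\eps$ at all times. If this has
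held so far, then $B\subseteq A\subseteq B\cup S$, so the sum in \eqref{eq:out}
is at most $3\eps^2k$ in absolute value. If $|s|\le\eps/2$, the next update
leaves $|s|\le\eps$. Otherwise $|s||A|\ge\eps(1-2\eps)k/2>3\eps^2k$. Then $N$ and
$s$ have opposite signs, and the next update decreases $|s|$ by $h$. This
completes the induction.

Thus $B\subseteq A$ forever, and at most $k+2\eps k$ coordinates ever vanish.
Since $\eps$ is arbitrarily small, item~2 follows. \qed

\end{document}
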